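\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{makecell,float,algorithm,algcompatible}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof That the Nesterov--Spokoiny Acceleration Converges at Rate $o(1/k^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main theorem of Peng, Liu and Wang on the Nesterov--Spokoiny Acceleration (NSA), a monotone accelerated gradient method. The proof works with the decrements $f(\x_k)-f(\x_{k+1})$. One exchange of summation shows that they are summable against $k^2$, and the $o(1/k^2)$ rate follows because the tails of this series vanish. This step replaces both the energy sequence and the auxiliary proposition on monotone sequences in the original proof. It also allows the damping factor to change from one iteration to the next, for instance arbitrarily within $[3,4]$.
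\end{abstract}

\begin{keyword}
Convex Optimization, Accelerated Gradient Methods
\end{keyword}

\end{frontmatter}

\section{Introduction}

Consider the problem
\begin{align*}
    \min_{\x\in\R^n} f(\x),
\end{align*}
where $f$ is convex, attains its minimum $f^*$, and is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. Gradient descent lowers $f$ at every step. Accelerated methods have a better worst-case rate, but their function values may oscillate. \citet{plw} study a method that computes a step of each kind and keeps the better one. They call it the Nesterov--Spokoiny Acceleration (NSA), after \citet{ns}. Their main theorem gives $f(\x_k)-f^*=o(k^{-2})$, together with faster rates along subsequences for the function value and the gradient. Our purpose is to simplify the proof of that theorem.

\subsection{Analyses of Accelerated Gradient Methods}

The $O(k^{-2})$ rate is due to \citet{n83}. For over-damped versions of his method, \citet{cd} and \citet{sbc} proved that $\sum_k k(f(\x_k)-f^*)$ converges. \citet{ap} obtained the rate $o(k^{-2})$ by combining this with a second energy estimate, for the velocities. For the smallest squared gradient norm, \citet{sdjs} proved the rate $O(k^{-3})$, and \citet{csy} improved it to $o(k^{-3})$. Recently, \citet{yang} showed that no divergent factor improves the $k^{-2}$ rate of the Chambolle--Dossal method for all objectives.

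Monotone acceleration appears in \citet{bt-mono}, and \citet{ll} used a second gradient step as the safeguard. \citet{wp} give a recent energy analysis of a monotone method, with rate $O(k^{-2})$ in the convex case.

The simplest earlier proof of the NSA theorem known to us is that of \citet{plw}. It has three stages. The first derives a recursion for an energy that combines the function value with a squared distance. The second compares consecutive coefficients in this recursion to obtain the convergence of $\sum_k k(f(\x_k)-f^*)$. The third converts this to $o(k^{-2})$ by a separate proposition on monotone sequences. Monotonicity enters only in the third stage.

\subsection{Our Contributions}

We use monotonicity earlier, and work with the nonnegative decrements $d_k=f(\x_k)-f(\x_{k+1})$.
\begin{enumerate}
    \item We prove the whole of Theorem 1 of \citet{plw}, with no additional hypothesis. The auxiliary sequence of NSA obeys the usual distance estimate of a gradient method, up to an error that is a multiple of $d_k$. Each decrement is part of every earlier optimality gap, so the gaps absorb these errors. The same inequality gives $\sum_k k^2d_k<\infty$, and hence
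    \begin{align*}
        k^2(f(\x_k)-f^*)\le\sum_{j\ge k}j^2d_j\longrightarrow0.
    \end{align*}
    \item The argument does not need the coefficients of consecutive steps to match. It therefore extends to damping factors that jump between iterations, for which the coefficient inequality of the original proof is false.
\end{enumerate}
Table \ref{tab} compares the proofs.

\begin{table}[H]
    \centering\small
    \begin{tabular}{|c|c|c|c|}
        \hline
        & method & \makecell{energies containing\\the function value} & \makecell{passage from summability\\to $o(k^{-2})$}\\ \hline\hline
        \makecell{Attouch and\\Peypouquet (2016)} & non-monotone & 2 & \makecell{velocity estimate and\\existence of a limit}\\ \hline
        \citet{plw} & NSA & 1 & \makecell{proposition on\\monotone sequences}\\ \hline\hline
        \textbf{This work} & NSA & 0 & tail of the series\\ \hline
    \end{tabular}
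    \caption{Ingredients of three proofs of the $o(k^{-2})$ rate. The first concerns a different algorithm, for which monotonicity is not available.}
    \label{tab}
\end{table}

Several ingredients are borrowed. The one-step estimate (\ref{eq:step}) is a rearrangement of the classical inequality behind the analyses of \citet{bt}, \citet{ap} and \citet{plw}; our simplification lies in how it is summed. Paying for the error of a gradient step with a decrease in $f$ is the idea of linear coupling \citep{ao}. Weighted sums of gaps and of decrements are compared in the $O(k^{-2})$ analysis of subspace methods, which goes back to Nemirovski \citep[see][]{nz,gg}. The tail estimate is the familiar one for a random variable with finite second moment. The logarithmic factors come from comparison with a divergent series, as in \citet[Remark 2]{ap} and \citet{plw}.

\section{The Nesterov--Spokoiny Acceleration}

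Algorithm \ref{alg} recalls the method. Its parameters are a step size $\eta$ and a damping factor $p$.

\begin{algorithm}[H]
    \caption{NSA \citep{plw}}
    \label{alg}
    \begin{algorithmic}[1]
        \STATE Start from any $\x_0=\z_0\in\R^n$.
        \FOR{$k=0,1,2,\dots$}
            \STATE $\y_k=(1-\alpha_k)\x_k+\alpha_k\z_k$, where $\alpha_k=\frac{p}{k+p}$.
            \STATE Let $\x_{k+1}$ be whichever of $\y_k-\eta\nabla f(\y_k)$ and $\x_k-\eta\nabla f(\x_k)$ has the smaller value of $f$ (the first in case of a tie).
            \STATE $\z_{k+1}=\z_k-\frac{\eta}{\alpha_k}\nabla f(\y_k)$.
        \ENDFOR
    \end{algorithmic}
\end{algorithm}

The following is Theorem 1 of \citet{plw}.

\begin{theorem}
    \label{thm:main}
    Let $f$ be $L$-smooth with $f^*=\inf f>-\infty$. Run Algorithm \ref{alg} with $p\ge3$ and $0<\eta\le\frac{2}{3L}$.
    \begin{enumerate}
        \item If $f$ is convex and has a minimizer, then
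        \begin{align*}
            \lim_{k\to\infty}k^2(f(\x_k)-f^*)=0
            \quad\text{and}\quad
            \liminf_{k\to\infty}k^2\log k\log\log k\,(f(\x_k)-f^*)=0.
        \end{align*}
        \item Under the same assumptions,
        \begin{align*}
            \liminf_{k\to\infty}k^3\log k\log\log k\,\|\nabla f(\y_k)\|^2=0.
        \end{align*}
        \item Whether or not $f$ is convex, for every $N\ge0$,
        \begin{align*}
            \min_{0\le k\le N}\|\nabla f(\x_k)\|^2\le\frac{3(f(\x_0)-f^*)}{2\eta(N+1)}.
        \end{align*}
    \end{enumerate}
\end{theorem}

Throughout, we write
\begin{align*}
    \delta_k=f(\x_k)-f^*,\qquad d_k=\delta_k-\delta_{k+1},\qquad \g_k=\nabla f(\y_k),\qquad t_k=\frac1{\alpha_k}=1+\frac kp.
\end{align*}
Smoothness is used only through the standard descent estimate.

\begin{lemma}
    \label{lem}
    If $f$ is $L$-smooth and $0<\eta\le\frac2{3L}$, then
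    \begin{align*}
        d_k\ge\tfrac{2\eta}3\|\nabla f(\x_k)\|^2\ge0
        \qquad\text{and}\qquad
        f(\y_k)\ge f(\x_{k+1})+\tfrac{2\eta}3\|\g_k\|^2.
    \end{align*}
\end{lemma}

\begin{proof}
    For every $\vv$,
    \begin{align*}
        f(\vv)-f(\vv-\eta\nabla f(\vv))
        =\int_0^\eta\langle\nabla f(\vv-s\nabla f(\vv)),\nabla f(\vv)\rangle\,ds
        \ge\eta\Big(1-\frac{L\eta}2\Big)\|\nabla f(\vv)\|^2.
    \end{align*}
    Take $\vv=\x_k$ and $\vv=\y_k$, and recall that $\x_{k+1}$ is the better of the two resulting points.
\end{proof}

\begin{proof}[Proof of items 1 and 2 of Theorem \ref{thm:main}]
    Let $\x^*$ be a minimizer. By convexity and Lemma \ref{lem},
    \begin{align}
        \langle\g_k,\y_k-\uu\rangle\ge f(\x_{k+1})-f(\uu)+\tfrac{2\eta}3\|\g_k\|^2
        \qquad\text{for all }\uu. \label{eq:convex}
    \end{align}
    Since $\z_k-\x^*=(\y_k-\x^*)+(t_k-1)(\y_k-\x_k)$, the choices $\uu=\x^*$ and $\uu=\x_k$ give
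    \begin{align}
        \frac{\|\z_k-\x^*\|^2-\|\z_{k+1}-\x^*\|^2}{2\eta}
        &=t_k\langle\g_k,\z_k-\x^*\rangle-\frac\eta2t_k^2\|\g_k\|^2\nonumber\\
        &\ge t_k\delta_{k+1}-t_k(t_k-1)d_k+\frac\eta6t_k^2\|\g_k\|^2. \label{eq:step}
    \end{align}
    Sum over $0\le k\le N$ and use $t_k-1=k/p$. With $R=\|\x_0-\x^*\|^2/(2\eta)$, this gives
    \begin{align}
        \underbrace{\sum_{k=0}^Nt_k\delta_{k+1}}_{S}
        +\underbrace{\frac\eta6\sum_{k=0}^Nt_k^2\|\g_k\|^2}_{G}
        \le R+\frac1p\underbrace{\sum_{k=0}^Nkt_kd_k}_{Q}. \label{eq:sum}
    \end{align}
    Each gap is at least the sum of the later decrements: $\delta_{j+1}\ge d_{j+1}+\dots+d_N$. Exchanging the order of summation, and using $d_k\ge0$, we get
    \begin{align}
        S\ge\sum_{k=1}^N(t_0+\dots+t_{k-1})\,d_k=\sum_{k=1}^N\frac{k(1+t_{k-1})}2\,d_k\ge\frac Q2. \label{eq:count}
    \end{align}
    Thus $Q/p\le2S/3$, and (\ref{eq:sum}) yields $S\le3R$, $Q\le6R$ and $G\le R$ for every $N$. Since $t_k\ge(k+1)/p$, the three series
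    \begin{align}
        \sum_kk\delta_k,\qquad\sum_kk^2d_k,\qquad\sum_kk^2\|\g_k\|^2 \label{eq:series}
    \end{align}
    converge. In particular $\delta_k\to0$, so
    \begin{align*}
        k^2\delta_k=k^2\sum_{j\ge k}d_j\le\sum_{j\ge k}j^2d_j\longrightarrow0.
    \end{align*}
    The two $\liminf$ statements follow by comparing the first and third series with the divergent series $\sum_{k\ge3}1/(k\log k\log\log k)$.
\end{proof}

The nonconvex bound uses the same decrements without weights.

\begin{proof}[Proof of item 3 of Theorem \ref{thm:main}]
    Lemma \ref{lem} gives $\frac{2\eta}3\sum_{k=0}^N\|\nabla f(\x_k)\|^2\le\sum_{k=0}^Nd_k\le\delta_0$, and the minimum is at most the average.
\end{proof}

\section{NSA with Variable Damping}

The proof of Theorem \ref{thm:main} is complete, and this section records what else it gives. The energy argument of \citet{plw} requires
\begin{align}
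    t_k(t_k-1)\le t_{k-1}^2, \label{eq:local}
\end{align}
with a margin of order $k$. Our argument instead compares $t_k(t_k-1)$ with the whole sum $t_0+\dots+t_{k-1}$. A cumulative condition of this kind appears in \citet{n05}, for a method whose averaging weights are built from these sums. Monotonicity makes it available for NSA, whose averaging weight is $1/t_k$.

\begin{theorem}
    \label{thm:var}
    Let $f$ be convex and $L$-smooth with a minimizer, and let $0<p\le q$ satisfy $p^2>2q$. Run Algorithm \ref{alg} with $0<\eta\le1/L$ and $\alpha_k=\frac{p_k}{k+p_k}$, where $p_k\in[p,q]$ is arbitrary. Then item 1 of Theorem \ref{thm:main} holds, and so does item 2 with $\x_k$ in place of $\y_k$. If $\eta<1/L$, item 2 also holds for $\y_k$.
\end{theorem}

\begin{proof}
    Put $t_k=1+k/p_k$. By the proof of Lemma \ref{lem}, both that lemma and (\ref{eq:convex}) hold with $\frac23$ replaced by $1-\frac{L\eta}2$. Hence (\ref{eq:step}) holds with $\frac16$ replaced by $\frac{1-L\eta}2\ge0$. Make the same replacement in $G$, and redefine $Q=\sum_{k=0}^Nk(k+p)d_k$. The hypotheses give $q\ge p>2$, so
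    \begin{align*}
        t_k(t_k-1)\le\frac{k(k+p)}{p^2}
        \qquad\text{and}\qquad
        \sum_{j<k}t_j\ge k+\frac{k(k-1)}{2q}\ge\frac{k(k+p)}{2q}.
    \end{align*}
    Inequalities (\ref{eq:sum}) and (\ref{eq:count}) become $S+G\le R+Q/p^2$ and $Q\le2qS$. Therefore $(1-2q/p^2)S+G\le R$. The first two series in (\ref{eq:series}) converge, and so does the third if $\eta<1/L$. Since $d_k\ge\frac\eta2\|\nabla f(\x_k)\|^2$, the series $\sum_kk^2\|\nabla f(\x_k)\|^2$ also converges. The rates follow as before.
\end{proof}

Theorem \ref{thm:var} covers every constant damping factor $p>2$ and every sequence $p_k\in[3,4]$. If $p_k$ alternates between $3$ and $4$, then (\ref{eq:local}) fails at every second step for large $k$, because its two sides are then asymptotic to $k^2/9$ and $k^2/16$.

\section{Conclusion}

The convex rates of NSA follow from the classical one-step estimate (\ref{eq:step}) and the exchange of summation (\ref{eq:count}). The latter does two jobs: it absorbs the error caused by momentum, and it bounds the series whose tails control $k^2(f(\x_k)-f^*)$. The argument relies on $d_k\ge0$, so it does not replace the analysis of \citet{ap} for non-monotone methods.

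\end{document}
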